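# Certifying Counterfactual Explanations Under Naturally-Occurring Model Change: A Sharp Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation is of little use if it stops working once the model is retrained. Hamman et al. (2023) describe retraining as *naturally-occurring* model change: the new model is a random Lipschitz function whose mean is the old model and whose variance is small on the data. We ask what it takes to decide whether these assumptions keep the invalidation probability of a given counterfactual below a level $p\le 1/2$. The answer depends only on $p$ and on the ratio $\theta$ between the Lipschitz bounds of the old and new models. For ReLU networks with finite-precision features, at constant accuracy, the problem has a closed-form solution if $\theta\le\min\{p,1-2p\}$, is NP-complete if $p<\theta\le 1-2p$, and is PSPACE-complete if $\theta>1-2p$. The last statement holds already with two features and one data point. The same thresholds govern sampling-based measures. The three regimes take one evaluation per data point plus one, exponentially many evaluations in the dimension, and unboundedly many. The proofs rest on a shortest-path formula for the best possible guarantee.

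## 1. Introduction

Counterfactual explanations (Wachter et al., 2017) tell a rejected applicant which changes would lead to acceptance. Making those changes takes time, and the lender may retrain its model in the meantime. The lender would therefore like to promise that its advice will still work with, say, 95% probability.

Such a promise needs an assumption about retraining. Hamman et al. (2023) proposed one that makes no reference to network parameters. The new model $M$ has the old model $m$ as its mean, is $\gamma$-Lipschitz, and has small variance on the data manifold. They score a counterfactual $x$ by its *Stability*, the average of $m(X_i)-\gamma\|x-X_i\|$ over Gaussian samples $X_i$ around $x$. Their guarantee for this score uses one further hypothesis: the Gaussian average of *every* realization of $M$ near $x$ is close to that of $m$. It leaves open which counterfactuals the abstraction itself protects, and whether sampling or any other method can recognize them.

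This leads to our question: *How hard is it to tell whether a counterfactual is protected against every naturally-occurring model change?*

Our contributions are as follows.

- **A formula for the best guarantee.** The largest output that can be promised at risk level $p$ is the value of a shortest-path problem. A single two-valued model change is the worst case for all counterfactuals at once (Theorem 1).

- **A trichotomy with sharp thresholds.** Our main result (Theorem 2) classifies certification for every risk level $p\le1/2$ and every Lipschitz ratio $\theta$, both for explicit networks and for black boxes. At 95% confidence, the problem is in P for $\theta\le0.05$, NP-complete for $0.05<\theta\le0.9$, and PSPACE-complete for $\theta>0.9$.

- **Inapproximability under equal Lipschitz bounds.** When $\theta=1$, it is PSPACE-hard to tell a counterfactual that is never invalidated from one that can be invalidated with probability 0.99. This holds even for networks of logarithmic depth (Theorem 3).

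- **An optimal use of samples.** We give a quadratic-time algorithm that extracts the strongest sound guarantee from a given set of model evaluations (Proposition 1).

### 1.1 Related Works

Upadhyay et al. (2021) and Jiang et al. (2023) study counterfactuals that survive bounded changes of the parameters. Dutta et al. (2022) introduced a sampling-based stability score for tree ensembles, and Hamman et al. (2023) gave the score and abstraction studied here. Xu & Wu (2024) replace the pointwise assumptions by conditions on $\|M-m\|_{L^2}$ and prove a one-sided guarantee without the further hypothesis. Stępka et al. (2024) and Duell & Fan (2026) work with a specified distribution over models. Kostrzewa & Zięba (2026) compare several methods empirically.

The closest complexity result is due to Marzari et al. (2024). They show that detecting a failure of robustness under bounded parameter shifts is NP-complete, and that such shifts are incomparable with naturally-occurring ones. Their extended version also treats NP-hardness under model changes, and we claim no priority for NP-hardness as such. To our knowledge, the thresholds, the PSPACE-completeness and the query bounds below are new.

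Theorem 1 builds on two known ideas. Reducing a moment problem to distributions with few atoms is standard in optimal uncertainty quantification (Owhadi et al., 2013). Farmer (1994) characterized the extreme points of the Lipschitz ball by chains of small total slack, and at $p=1/2$ our edge length (2) is his slack.

Chou & Ko (2004) proved PSPACE-hardness for shortest paths in succinctly described planar domains. Our problem has no obstacles and only constant accuracy. We handle this by encoding a game against nature (Papadimitriou, 1985) across many scales, using the sawtooth networks of Telgarsky (2016).

## 2. Preliminaries

Let $\Omega\subseteq\mathbb R^d$ be the input space, with the Euclidean norm, and let $\mathcal X\subseteq\Omega$ be the data manifold. Fix $\gamma>0$ and $\nu\ge0$. The original model $m:\Omega\to[0,1]$ is $\theta\gamma$-Lipschitz, where $\theta\in(0,1]$. A counterfactual is valid for a model if its output is at least $1/2$. We write $t_+=\max\{t,0\}$.

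**Definition 1 (Naturally-Occurring Model Change; Hamman et al., 2023).** A random function $M:\Omega\to[0,1]$ is a naturally-occurring change of $m$ if:

1. $\mathbb E[M(y)]=m(y)$ for all $y\in\Omega$;
2. every realization of $M$ is $\gamma$-Lipschitz;
3. $\mathrm{Var}[M(y)]\le\nu$ for all $y\in\mathcal X$.

**Definition 2 (Exact Stability).** For $p\in(0,1)$, let
$$S_p(x)=\sup\{t:\ \Pr(M(x)<t)<p\ \text{ for every naturally-occurring }M\}.$$
The worst-case invalidation probability is $\rho(x)=\sup_M\Pr(M(x)<1/2)$.

Theorem 1 shows that the supremum defining $S_p(x)$ is attained. Thus $S_p(x)\ge1/2$ exactly when every naturally-occurring change invalidates $x$ with probability less than $p$.

**Definition 3 (Certification).** Fix rational constants $p,\theta,\epsilon$. Given $m$, $x$, a finite $\mathcal X$, and rationals $\gamma,\nu$, the task is to accept if $S_p(x)\ge\frac12+\epsilon$ and reject if $S_p(x)\le\frac12-\epsilon$. It is promised that $m$ maps $[0,1]^d$ into $[0,1]$ and is $\theta\gamma$-Lipschitz.

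- In the *white-box* version, $m$ is a ReLU network with rational weights. Features have $b$ bits, so $\Omega=\{0,2^{-b},\dots,1\}^d$, with $b$ given in unary.
- In the *black-box* version, $\Omega=[0,1]^d$. A randomized algorithm evaluates $m$ at adaptively chosen points and must be correct with probability at least $2/3$.

Complexity classes refer to promise problems, and reductions are polynomial-time many-one.

**Goals:** We aim to (i) determine $S_p(x)$, and (ii) find the cost of certification for every pair $(p,\theta)$ with $p\le1/2$.

## 3. Main Theoretical Contributions

We first express exact stability as a path problem, and then classify that problem.

### 3.1 Exact Stability as a Shortest Path

Put $\kappa=\sqrt{\nu(1-p)/p}$. The inequalities of Markov and Cantelli give each point a *floor*:
$$\ell_0(y)=\Big(1-\frac{1-m(y)}p\Big)_+,\qquad 
\ell(y)=\begin{cases}\max\{\ell_0(y),\,m(y)-\kappa\},&y\in\mathcal X,\\ \ell_0(y),&y\notin\mathcal X.\end{cases}$$
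For $y,z\in\Omega$, write $r=\|y-z\|$ and $\Delta=m(z)-m(y)$, and define the *weight*
$$w(y,z)=\min\Big\{\gamma r,\ \frac{(1-p)\gamma r-\Delta}{p}\Big\}=\gamma r-\frac1p\big(\Delta-(1-2p)\gamma r\big)_+ .\tag{1}$$
Weights can be negative, but the *edge length*
$$\bar w(y,z)=w(y,z)+\Delta=\min\Big\{\gamma r+\Delta,\ \frac{1-p}{p}(\gamma r-\Delta)\Big\}\tag{2}$$
is nonnegative. The *value* of a path $z_0,\dots,z_k$ in $\Omega$, where $k\ge0$, is
$$\ell(z_0)-\sum_{j=1}^kw(z_{j-1},z_j)\;=\;\ell(z_0)+m(z_k)-m(z_0)-\sum_{j=1}^k\bar w(z_{j-1},z_j).\tag{3}$$

**Theorem 1 (Path Formula).** *For any $\Omega$, $\mathcal X$ and $p\in(0,1)$, $S_p(x)$ is the supremum of the values of paths ending at $x$. Every naturally-occurring $M$ satisfies $\Pr(M(x)<S_p(x))<p$. Moreover, the model change*
$$M^\star=\begin{cases}S_p&\text{with probability }p,\\ (m-pS_p)/(1-p)&\text{with probability }1-p\end{cases}$$
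*is naturally occurring.*

**Intuition Behind Our Result:** Average $M$ separately over its worst outcomes, of total probability $p$, and over the rest. Both averages are $\gamma$-Lipschitz, and they must mix to $m$. Where $m$ climbs steeply, the second average cannot supply the whole climb, which limits how fast the first can fall. This is the discount in (1). The proof is in Appendix B.

**Corollary 1 (When Paths Collapse).** *If $\theta\le1-2p$, then*
$$S_p(x)=\sup_{y\in\Omega}\big(\ell(y)-\gamma\|x-y\|\big).\tag{4}$$
*If also $\theta\le p$, then*
$$S_p(x)=\max\Big\{\ell_0(x),\ \sup_{y\in\mathcal X}\big(m(y)-\kappa-\gamma\|x-y\|\big)\Big\}.\tag{5}$$

*Proof.* If $\theta\le1-2p$, the discount in (1) vanishes, and the triangle inequality gives (4). If $\theta\le p$, then $\ell_0$ is $\gamma$-Lipschitz, so $\ell_0(y)-\gamma\|x-y\|$ is largest at $y=x$. ∎

**Remark 1 (Offering several counterfactuals).** Suppose each counterfactual in a list can be invalidated with probability at least $p$ by some naturally-occurring change. Then $M^\star$ invalidates the whole list at once with probability at least $p$. A diverse list therefore gives no worst-case protection beyond its best member.

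**Remark 2 (Flat regions can be less safe).** Let $\Omega=\mathbb R$, $\gamma=1$ and $\mathcal X=\emptyset$. Let $m$ interpolate $m(0)=0$, $m(1)=1$, $m(5/4)=3/4$ linearly and be constant outside $[0,5/4]$. Since $M(1)=1$ almost surely, the point $0.6$ is never invalidated.

The point $10$ has a higher output and no local variability, so Stability with small sampling variance prefers it. Yet with $h(z)=(1/4-|z-10|/2)_+$, the change equal to $m-\frac32h$ with probability $0.4$, and to $m+h$ otherwise, is naturally occurring. It invalidates the point $10$ with probability $0.4$. Local smoothness is thus evidence of robustness only under assumptions beyond Definition 1.

### 3.2 The Trichotomy

Both conditions in Corollary 1 mark an abrupt change in complexity.

**Theorem 2 (Trichotomy).** *Fix rationals $p\in(0,1/2]$ and $\theta\in(0,1]$. There is $\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, certification has the following complexity.*

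| Regime | White-box | Black-box evaluations |
|---|---|---|
| I. $\theta\le\min\{p,1-2p\}$ | in P | $\lvert\mathcal X\rvert+1$ suffice |
| II. $p<\theta\le1-2p$ | NP-complete | $\lvert\mathcal X\rvert+2^{O(d)}$ suffice; $2^{\Omega(d)}$ are necessary |
| III. $\theta>1-2p$ | PSPACE-complete | no finite budget suffices |

*In Regime II, hardness holds for networks with two hidden layers. In Regime III, both lower bounds hold with $d=2$, $|\mathcal X|=1$ and $\gamma=1$.*

In Regime I, samples around $x$ are unnecessary, because (5) does not use them. In the other regimes, no score built from polynomially many samples can approximate exact stability. In Regime II it is robustness that has a short witness, namely one nearby point with a high floor. Under bounded parameter shifts, the short witness is for the failure of robustness.

*Proof Sketch:* The full proof is in Appendix C. In Regime II, maximizing (4) amounts to finding a direction in which the network rises quickly, and this can encode a cut problem.

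In Regime III, travel along a sawtooth of slope $\theta\gamma$ is cheaper than travel over flat ground. We build a planar network that has a sawtooth only where the position encodes a satisfying assignment of a formula. The horizontal coordinate encodes the coin tosses of a game, and the vertical coordinate encodes the player's moves. A path crossing from left to right meets every sequence of tosses.

The scales are interleaved. Changing a move in response to an earlier toss costs almost nothing, whereas changing it in response to a later toss makes the path too long. A cheap path is therefore a good strategy.

**Remark 3 (Probabilities).** The gap in $S_p$ gives a gap in $\rho$. If $S_p(x)\ge\frac12+\epsilon$, then $\rho(x)\le(1-\epsilon)p$. If $S_p(x)\le\frac12-\epsilon$, then $\rho(x)\ge(1+\epsilon)p$ (Appendix B). So all the lower bounds apply to estimating $\rho(x)$ within a small constant.

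### 3.3 Inapproximability Under Equal Lipschitz Bounds

In practice, $\gamma$ is often estimated from $m$ itself, which corresponds to $\theta=1$. In that case the gap is essentially the largest possible, and no fine oscillations are needed.

**Theorem 3 (Equal Lipschitz Bounds).** *Let $\theta=\gamma=1$, $\nu=0$ and $|\mathcal X|=1$. For every fixed rational $\delta\in(0,1)$, it is PSPACE-hard to distinguish $\rho(x)=0$ from $\rho(x)\ge1-\delta$. This holds for ReLU networks of logarithmic depth with weights from a fixed finite set, on $[0,1]^d$ or on any grid with $b\ge2$.*

The proof is in Appendix D.

## 4. Certifying Counterfactuals From Finitely Many Evaluations

Every path gives a sound guarantee, even when the best path is hard to find. Algorithm 1 searches the paths through the points already evaluated. These may include the Gaussian samples drawn for Stability.

> **Algorithm 1: Path Certificate**
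>
> **Input:** $x$, parameters $p,\gamma,\nu$, and the values of $m$ on a finite set $Q\supseteq\mathcal X\cup\{x\}$.
>
> 1. Give each $y\in Q$ the initial label $m(y)-\ell(y)$.
> 2. Run Dijkstra's algorithm on the complete directed graph on $Q$ with edge lengths $\bar w$.
> 3. Output $S_p^Q(x)$, defined as $m(x)$ minus the final label of $x$.

The algorithm uses $O(d|Q|^2)$ arithmetic operations.

**Proposition 1 (Optimality).** *We have $S_p^Q(x)\le S_p(x)$. Moreover, some $\gamma$-Lipschitz model that agrees with $m$ on $Q$ has exact stability $S_p^Q(x)$ at $x$. Hence no certificate that is sound for all $\gamma$-Lipschitz models can claim more from the same evaluations.*

*Proof.* By (3), the output is the best value of a path inside $Q$, which proves the inequality. Now apply Theorem 1 with input space $Q$. Extend the two realizations of $M^\star$ to $\gamma$-Lipschitz functions $f,g:\Omega\to[0,1]$ using Lemma 1 of Appendix A. The model $m'=pf+(1-p)g$ agrees with $m$ on $Q$. Choosing $f$ with probability $p$, and $g$ otherwise, is a naturally-occurring change of $m'$. So the exact stability of $m'$ at $x$ is at most $f(x)=S_p^Q(x)$. The first part, applied to $m'$, gives equality. ∎

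## 5. Discussion

Naturally-occurring model change determines an exact guarantee for each counterfactual. The guarantee is elementary when the new model may be much rougher than the old one. As the two Lipschitz bounds approach each other, the mean condition carries information along the steep parts of the model, and certification becomes PSPACE-complete.

**Limitations:** The worst case ranges over all changes allowed by Definition 1, and $M^\star$ need not arise from a training procedure. Our certificates remain sound for any narrower class of changes, but their optimality and our lower bounds may not carry over. The hard networks are constructed rather than trained, and their counterfactuals lie off the data. The PSPACE upper bound is proved only for finite-precision features. Every other white-box statement holds, with the same proof, on the continuous cube.

## A. Relevant Results

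**Lemma 1 (McShane, 1934).** *A $\gamma$-Lipschitz function from a subset of a metric space into $[0,1]$ extends to the whole space with the same Lipschitz bound and with values in $[0,1]$.*

**Lemma 2 (Guruswami, 2004).** *There is $\delta_0\in(0,1)$ for which the following is NP-hard. Given a list of three-element sets, distinguish the case where some two-coloring of the elements splits every set from the case where every coloring splits at most a fraction $1-\delta_0$.*

**Lemma 3 (Shamir, 1992).** *For a CNF formula $\phi$ in variables $\xi_1,\eta_1,\dots,\xi_N,\eta_N\in\{\pm1\}$, let*
$$\mathrm{val}(\phi)=\max_{\xi_1}\mathbb E_{\eta_1}\cdots\max_{\xi_N}\mathbb E_{\eta_N}\,\mathbf 1[\phi\text{ is true}],$$
*where the $\eta_j$ are fair coins. Distinguishing $\mathrm{val}(\phi)=1$ from $\mathrm{val}(\phi)\le1/4$ is PSPACE-hard.*

This is the usual restatement of the public-coin, perfect-completeness protocol for PSPACE. The verifier's final test is written as a CNF whose auxiliary variables the prover supplies last. Dummy variables make the moves alternate.

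**Lemma 4 (Gopalan et al., 2009).** *The solution graph of a 3-CNF formula joins satisfying assignments that differ in one variable. Deciding whether two given solutions are connected in this graph is PSPACE-complete.*

## B. Proof of Theorem 1

Let $F(x)$ be the supremum of the values of paths ending at $x$. Since $\ell\le m$ and $\bar w\ge0$, equation (3) gives $F\le m$. Paths with $k=0$ give $F\ge\ell$. Appending an edge to a path gives
$$F(y)-F(z)\le w(y,z).\tag{6}$$

**Step 1: $F$ defines a naturally-occurring change.** Put $G=(m-pF)/(1-p)$. The first term of the minimum in (1), with (6), shows that $F$ is $\gamma$-Lipschitz. The second term gives
$$(1-p)\big(G(z)-G(y)\big)=\Delta+p\big(F(y)-F(z)\big)\le(1-p)\gamma r,$$
so $G$ is $\gamma$-Lipschitz too. We have $0\le F\le m\le G$, and $G\le1$ follows from $F\ge1-(1-m)/p$.

Let $M^\star$ equal $F$ with probability $p$ and $G$ otherwise. Its mean is $m$ and its variance is $\frac p{1-p}(m-F)^2$. On $\mathcal X$ we have $0\le m-F\le\kappa$, so the variance there is at most $\nu$.

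**Step 2: no change does worse.**

**Lemma 5 (Splitting).** *Let $M$ be naturally occurring, and let $A\in[0,1]$ be a random variable with $\mathbb E[A]=p$. Then $\mathbb E[AM(x)]\ge pF(x)$ for all $x$.*

*Proof.* Set $f=\mathbb E[AM]/p$ and $g=\mathbb E[(1-A)M]/(1-p)$. Both are $\gamma$-Lipschitz with values in $[0,1]$, and $pf+(1-p)g=m$. From $f\ge0$ and $g\le1$ we get $f\ge\ell_0$. On $\mathcal X$, Cauchy–Schwarz gives
$$\nu\ge\mathbb E[A(M-m)^2]+\mathbb E[(1-A)(M-m)^2]\ge p(f-m)^2+(1-p)(g-m)^2=\tfrac p{1-p}(f-m)^2.$$
Hence $f\ge\ell$ everywhere. Also $f(y)-f(z)\le\gamma r$, and
$$p\big(f(y)-f(z)\big)=(1-p)\big(g(z)-g(y)\big)-\Delta\le(1-p)\gamma r-\Delta.$$
Thus $f(y)-f(z)\le w(y,z)$. Summing along any path ending at $x$ gives $f(x)\ge F(x)$. ∎

Suppose $q=\Pr(M(x)<F(x))\ge p$. Then $A=\frac pq\mathbf 1[M(x)<F(x)]$ contradicts Lemma 5. So $\Pr(M(x)<F(x))<p$ for every $M$. On the other hand, $\Pr(M^\star(x)<t)\ge p$ whenever $t>F(x)$. Therefore $S_p=F$. ∎

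**Proof of Remark 3.** Let $q<q'$ be two risk levels, and take $M^\star$ at level $q$. Let $A=1$ on its first outcome and $A=(q'-q)/(1-q)$ on its second. Lemma 5 at level $q'$ gives $q'S_{q'}\le qS_q+q'-q$, and hence $S_{q'}\le S_q+1-q/q'$.

If $S_p(x)\ge\frac12+\epsilon$, this yields $S_{(1-\epsilon)p}(x)\ge\frac12$. If $S_p(x)\le\frac12-\epsilon$, it yields $S_{(1+\epsilon)p}(x)<\frac12$. Theorem 1 turns these into the stated bounds on $\rho$. ∎

## C. Proof of Theorem 2

### C.1 Upper Bounds

In Regime I, evaluate (5) to accuracy $\epsilon/2$.

In Regime II, guess $y\in\Omega$ and evaluate its term in (4). For the black-box bound, evaluate $m$ on $\mathcal X$. It remains to maximize $\ell_0(y)-\gamma\|x-y\|$. This function is $(1+1/p)\gamma$-Lipschitz, and only points within distance $1/\gamma$ of $x$ matter. A net of $(C/(p\epsilon))^d$ points, with $C$ an absolute constant, therefore suffices.

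In Regime III, equation (3) is a shortest-path problem with nonnegative lengths on at most $2^{(b+1)d}$ vertices. We may restrict to paths with at most $2^{(b+1)d}$ edges. Each edge length then needs only polynomially many bits for a total error below $\epsilon/2$. Compute distances over $2^i$ edges recursively, by enumerating the midpoint and making two calls for $2^{i-1}$ edges. The recursion has depth $(b+1)d$ and uses polynomial space.

All lower bounds below use $\gamma=1$.

### C.2 Lower Bounds in Regime II

Choose rational constants with $p<\theta_1<\theta_2\le\min\{\theta,\,p/\sqrt{1-\delta_0}\}$. Choose a rational $\epsilon_0>0$ so small that
$$c:=1-p\big(\tfrac12+\epsilon_0\big)\quad\text{satisfies}\quad\frac{1-c}{\theta_1}\le\tfrac12-2\epsilon_0.$$
Let $\mathcal X=\emptyset$, and let $x$ be the center of the cube.

**White-box.** Take an instance of Lemma 2 with $N$ sets. Replace each set by a triangle, and let $B$ be the signed edge–vertex incidence matrix of the resulting multigraph. It has $d=3N$ rows. For a coloring $\chi$ with entries $\pm1$, $\|B\chi\|^2$ is eight times the number of split sets.

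Choose a rational $\alpha$ with $\theta_1\le\alpha\sqrt{8N}\le\theta_2$, and define
$$m(z)=\min\{1,\ c+\alpha\|B^\top(z-x)\|_1\}.$$
This network has two hidden layers. Since $\|B^\top\omega\|_1=\max_\chi\langle\omega,B\chi\rangle$, its Lipschitz constant is at most $\alpha\max_\chi\|B\chi\|\le\theta$.

If every coloring splits at most $(1-\delta_0)N$ sets, then $m$ is $p$-Lipschitz. Since $p\le1-2p$ in this regime, (5) gives $S_p(x)=\ell_0(x)=\frac12-\epsilon_0$.

If $\chi$ splits every set, put $y=x+(\frac12-2\epsilon_0)B\chi/\|B\chi\|$. This point lies in the cube and has $m(y)=1$, so $\ell(y)-\|x-y\|=\frac12+2\epsilon_0$. Rounding $y$ to the grid loses at most $(1+1/p)\sqrt d\,2^{-b}$, which is at most $\epsilon_0$ for a suitable $b=O(\log d)$. Hence $S_p(x)\ge\frac12+\epsilon_0$.

**Black-box.** The constant model $c$ has $S_p(x)=\frac12-\epsilon_0$. Put $r_1=\frac12-\epsilon_0$ and $r_2=\frac12-2\epsilon_0$. Draw $\omega$ uniformly from $\{\pm d^{-1/2}\}^d$, and let
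$$m_\omega(z)=\max\{c,\ 1-\theta\|z-x-r_1\omega\|\}.$$
By (4), this model has $S_p(x)\ge1-r_1=\frac12+\epsilon_0$.

It differs from $c$ at $z$ only if $\|z-x-r_1\omega\|\le r_2$. This forces $z\ne x$ and
$$\langle\omega,z-x\rangle\ge\sqrt{1-r_2^2/r_1^2}\;\|z-x\|.$$
For fixed $z$, Hoeffding's inequality bounds the probability of this event by $\exp(-d(1-r_2^2/r_1^2)/2)$.

Run an algorithm on $c$ and on $m_\omega$ with the same random bits. Its answers must differ with probability at least $1/3$. They can differ only if the run on $c$, which is independent of $\omega$, queries a point where the two models differ. A union bound shows that $2^{\Omega(d)}$ queries are needed.

### C.3 Lower Bounds in Regime III

Replacing $\theta$ by $\min\{\theta,1-p\}$ only strengthens the claim, so assume $1-2p<\theta\le1-p$. Set
$$\beta=\frac{\theta-(1-2p)}{2p}\in\big(0,\tfrac12\big],\qquad L=\frac18,\qquad c=\frac12+(1-\beta)L+\frac{\beta L}4,\qquad\epsilon_0=\frac{\beta L}8.$$
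Write points of $[0,1]^2$ as $(s,u)$. The only data point is $a=(0,0)$, and the counterfactual is $x=(L,0)$. Fix any rational $\nu\ge0$ for which $\kappa\le\beta L/16$.

For $\tau$ a negative power of two, define the 1-Lipschitz wave
$$T_\tau(t)=(-1)^{\lfloor t/\tau\rfloor}\operatorname{dist}(t,\tau\mathbb Z)=\operatorname{dist}(t+\tau/2,\,2\tau\mathbb Z)-\tau/2.$$
On $[0,2]$, the distance to $2\tau\mathbb Z$ is obtained by applying the folds $t\mapsto q-|t-q|$ for $q=1,\frac12,\dots,\tau$ in turn. So on $[0,1]$, $T_\tau$ is a ReLU network of size $O(\log(1/\tau))$.

**The network.** Let $\phi$ be as in Lemma 3. Let $K$ be the least power of two with $K\ge48N/\beta$. Define the interleaved scales
$$\tau_0=L,\qquad\lambda_j=\tau_{j-1}/K,\qquad\tau_j=\lambda_j/K\qquad(1\le j\le N).$$
For $e\in\{\pm1\}$, give each literal a score at the point $(s,u)$:

- the literal "$\xi_j=e$" has score $e\,T_{\lambda_j}(u)-\lambda_j/4$;
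- the literal "$\eta_j=e$" has score $e\,T_{\tau_j}(s)$.

Let $\psi(s,u)$ be the minimum, over clauses, of the largest score in the clause. Define
$$m(s,u)=c+\theta\,\big(\min\{\psi(s,u),\,|T_{\tau_N}(s)|\}\big)_+.$$
This is a $\theta$-Lipschitz ReLU network of polynomial size. It satisfies $c\le m\le11/16$ and $m(a)=m(x)=c$. Choose the grid spacing $2^{-b}=\tau_N/2$, so that $b=O(N\log K)$.

PSPACE-hardness follows from the next two lemmas.

**Lemma 6 (Strategies Give Paths).** *If $\mathrm{val}(\phi)=1$, then $S_p(x)\ge\frac12+\epsilon_0$.*

*Proof.* Encode $\xi\in\{\pm1\}^N$ by the height $u(\xi)=\sum_j\lambda_j(1-\xi_j/2)$. The terms before the $j$th are multiples of $2\lambda_j$. The terms after it sum to at most $\lambda_j/8$. Therefore $\xi_jT_{\lambda_j}(u(\xi))\ge3\lambda_j/8$. At this height, every true $\xi$-literal has score at least $\lambda_N/8\ge\tau_N/2$.

For $s\in[0,L)$, put $\eta_j(s)=(-1)^{\lfloor s/\tau_j\rfloor}$. Let $\xi(s)$ be the moves of an always-winning strategy against these tosses. Since $\xi_j$ depends only on $\eta_1,\dots,\eta_{j-1}$, it changes only at multiples of $\tau_{j-1}$.

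Follow the staircase $s\mapsto(s,u(\xi(s)))$, with vertical edges at its jumps and vertical edges joining it to $a$ and $x$. A change of $\xi_j$ contributes at most $\lambda_j$ to the vertical length. The two end edges contribute at most $3\sum_j\lambda_j$. The weight of an edge is at most its Euclidean length, so the vertical edges have total weight at most
$$\sum_j\lambda_j\Big(\frac L{\tau_{j-1}}-1+3\Big)\le\frac{3NL}K\le\frac{\beta L}{16}.$$

Cross each horizontal interval $[i\tau_N,(i+1)\tau_N]$ by two edges meeting at its midpoint. At its ends, $m=c$. At its midpoint, every true literal has score at least $\tau_N/2$ and $\phi$ is true, so $m=c+\theta\tau_N/2$. By (1), the two edges have total weight
$$\tau_N-\frac{\theta-(1-2p)}p\cdot\frac{\tau_N}2=(1-\beta)\tau_N.\tag{7}$$
All vertices lie on the grid. The value of the path is at least
$$c-\kappa-(1-\beta)L-\frac{\beta L}{16}\ge\frac12+\epsilon_0.\qquad∎$$

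**Lemma 7 (Paths Give Strategies).** *If $\mathrm{val}(\phi)\le1/4$, then every path in $[0,1]^2$ ending at $x$ has value at most $\frac12-\epsilon_0$.*

*Proof.* Suppose first that the path starts at $z_0\ne a$. By (3) and $m(x)\le m(z_0)$, its value is at most $\ell_0(z_0)$. As $p\le1/2$, this is at most $(2m(z_0)-1)_+\le3/8$.

Now suppose it starts at $a$. Since $\ell(a)\le c$, it suffices to show that its total weight $W$ satisfies
$$W\ge(1-\beta)L+\beta L/2.\tag{8}$$

*Step 1: flat ground earns no discount.* Join the vertices by segments, and parametrize the resulting curve $\Gamma$ by arc length on $[0,\Lambda]$. Then $\Lambda\ge L$. Put $g=m\circ\Gamma$, and let $\Lambda_0$ be the measure of $\{t:g(t)=c\}$.

Almost everywhere we have $|g'|\le\theta$, and $g'=0$ almost everywhere on $\{g=c\}$. Since $g(0)=g(\Lambda)$,
$$\int(g')_+=\frac12\int|g'|\le\frac\theta2(\Lambda-\Lambda_0).$$
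For $t\le\theta$ we have $(t-(1-2p))_+\le\frac{2p\beta}\theta t_+$. Applying (1) to each edge, and moving the positive part inside the integral, gives
$$W\ge\Lambda-\frac1p\int\big(g'-(1-2p)\big)_+\ge\Lambda-\beta(\Lambda-\Lambda_0)=(1-\beta)\Lambda+\beta\Lambda_0.\tag{9}$$
If $\Lambda\ge2L$, then (8) follows because $\beta\le1/2$. So assume $\Lambda<2L$. It remains to prove that $\Lambda_0\ge L/2$.

*Step 2: a short curve rarely anticipates a toss.* For $s\in[0,L)$, let $(s,u(s))$ be the first point of $\Gamma$ with first coordinate $s$. These points occur in increasing order of $s$, so $u(\cdot)$ has total variation at most $2L$.

Partition $[0,L)$ into the *$j$-blocks* $[2i\tau_j,\,2(i+1)\tau_j)$. Call a $j$-block *bad* if $T_{\lambda_j}(u(s))$ takes on it both a value above $\lambda_j/4$ and a value below $-\lambda_j/4$. On a bad $j$-block, $u$ varies by at least $\lambda_j/2$. Hence there are at most $4L/\lambda_j$ bad $j$-blocks. The bad blocks of all levels have total measure at most
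$$\sum_j\frac{4L}{\lambda_j}\cdot2\tau_j=\frac{8NL}K\le\frac L4.$$

*Step 3: reading off a strategy.* On each $j$-block, set $\xi_j(s)=-1$ throughout the block if $T_{\lambda_j}(u(\cdot))<-\lambda_j/4$ somewhere in it. Otherwise set $\xi_j(s)=+1$. Let $\eta_j(s)=(-1)^{\lfloor s/\tau_j\rfloor}$.

On a $j$-block, the variables $\xi_1,\eta_1,\dots,\eta_{j-1},\xi_j$ are constant, while $\eta_j$ takes each value on half of the block. Let $V_j(s)$ be the value of the remaining game after the first $j$ pairs $(\xi_i(s),\eta_i(s))$. The average of $V_j$ over a $j$-block is then at most the value of $V_{j-1}$ there. Consequently the average of $V_N$ over $[0,L)$ is at most $V_0=\mathrm{val}(\phi)\le1/4$.

Let $Z$ be the set of $s$ that lie in no bad block and whose assignment $(\xi(s),\eta(s))$ falsifies $\phi$. Its measure is at least $L/2$.

For $s\in Z$, every literal with positive score at $(s,u(s))$ is true under this assignment. For $\eta$-literals and for "$\xi_j=-1$", this holds by definition. For "$\xi_j=+1$", it holds because the $j$-block is not bad. A falsified clause therefore has no positive score, so $m(s,u(s))=c$.

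The first coordinate of $\Gamma$ is 1-Lipschitz and maps $\{t:g(t)=c\}$ onto a superset of $Z$. Thus $\Lambda_0\ge L/2$, and (9) gives (8). ∎

**Black-box.** Keep $a$, $x$, $c$ and $\nu$ as above. For the constant model $c$, weights are Euclidean lengths, so
$$S_p(x)\le\max\{3/8,\ c-L\}\le\tfrac12-\epsilon_0.$$
Now let $\tau\le L$ be a power of two, draw $u_0$ uniformly from $[0,\beta L/32]$, and put
$$m_{u_0}(s,u)=c+\theta\,\big(\min\{\tau/2-|u-u_0|,\ |T_\tau(s)|\}\big)_+.$$
Go up from $a$ to height $u_0$, across in steps of $\tau/2$, and down to $x$. By the computation in (7), this path has weight at most $(1-\beta)L+\beta L/16$. Hence $S_p(x)\ge\frac12+\epsilon_0$.

A fixed query distinguishes $m_{u_0}$ from $c$ with probability at most $32\tau/(\beta L)$. The coupling argument of C.2 shows that at least $\beta L/(96\tau)$ queries are needed. Since $\tau$ can be arbitrarily small, no finite budget suffices. This completes the proof of Theorem 2. ∎

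## D. Proof of Theorem 3

Let $a,x\in\{0,1\}^d$ be solutions of a 3-CNF formula, as in Lemma 4. We may assume that no clause repeats a variable. Write a clause $C$ as a set of pairs $(i,e)$, each meaning $z_i=e$. On $[0,1]^d$, define
$$D(z)=\max_C\min_{(i,e)\in C}|z_i-e|,\qquad J(z)=\max_i\operatorname{dist}\big(z_i,\{0,\tfrac12,1\}\big),$$
$$m(z)=\frac12+\frac\delta8-\min\Big\{\frac14,\ \max\{D(z),J(z)\}\Big\}.$$
This function is 1-Lipschitz. Binary trees of minima and maxima compute it with logarithmic depth and weights from a fixed finite set. Take $\mathcal X=\{a\}$, and note that $m(x)=\frac12+\frac\delta8$.

**Connected case.** Consider a cube edge joining two solutions. Every clause has a true literal on a variable other than the flipped one, so $D=0$ along the edge. Hence $m$ has slope $\pm1$ on each quarter of the edge.

Whenever $m(z)-m(y)=\|z-y\|$, the variable $M(z)-M(y)$ is bounded above by its own mean, and so equals it almost surely. Chaining these equalities from $a$ to $x$ gives $M(x)-m(x)=M(a)-m(a)$ almost surely. The right side vanishes because $\nu=0$. Thus $\rho(x)=0$.

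**Disconnected case.** Suppose $D(z)<1/2$. Then every rounding of $z$ to a nearest cube vertex, with ties broken in any way, is a solution. These roundings form a subcube, so they lie in one component of the solution graph. The roundings of points sufficiently near $z$ are among those of $z$, so this component is locally constant in $z$. Hence the connected component $O$ of $\{D<1/2\}$ that contains $x$ does not contain $a$.

Define $h=\min\{\frac14,\frac12-D\}$ on $O$, and $h=0$ elsewhere. It is continuous, because $D=1/2$ on the relative boundary of $O$. We have $h(a)=0$ and $h(x)=1/4$.

The function $h$ is constant outside $O$ and constant on $O\cap\{D\le1/4\}$, while $m$ is constant on $O\cap\{D\ge1/4\}$. Since $D$ is piecewise linear, every segment splits into finitely many pieces on which one of $m,h$ is constant and the other is 1-Lipschitz. Therefore $m+th$ is 1-Lipschitz for $|t|\le1$. Its values lie in $[0,1]$, because $m\in[\frac14,\frac58]$ and $0\le h\le\frac14$.

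Let $M=m-\delta h$ with probability $1-\delta$, and $M=m+(1-\delta)h$ with probability $\delta$. It has mean $m$ and zero variance at $a$, so it is naturally occurring. On its first outcome, $M(x)=\frac12-\frac\delta8$. Thus $\rho(x)\ge1-\delta$.

The connected case uses only points whose coordinates are multiples of $1/4$, and the change in the disconnected case restricts to any grid. Both conclusions therefore also hold for every $b\ge2$. ∎
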